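# ASYMPTOTICALLY EXACT MINIMAX ESTIMATION OF QUANTILES UNDER ADDITIONAL MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A quantile $q$ is to be estimated from an i.i.d. sample that has been altered by arbitrary errors with empirical $L_p$ norm at most $\eta_n$. Near $q$, the distribution function is assumed to move away from the quantile level at least like $c|x-q|^\gamma$. We judge an estimate by the smallest $R$ such that overshooting and undershooting by more than $R$ each have probability at most $\delta<1/2$. We determine the minimax value of $R$ up to a factor $1+o(1)$ for all $\gamma>0$, all $1\le p<\infty$ and all known sequences $\eta_n\to0$. The plug-in estimate loses a factor of at most two, and it is asymptotically minimax only if $\gamma\le1$ and the errors are negligible. These results rest on a two-point condition that is asymptotically necessary and sufficient for one estimate to meet prescribed error bounds in a whole family of growth classes. We deduce that the exact constant can be attained for all $\gamma\le1$ without knowing $c$ or $\gamma$. For $p=1$ and each $\gamma>1$, such adaptation fails at a critical error size.

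*Key words and phrases:* Adaptation, exact minimax constant, measurement errors, quantile estimation, Wasserstein contamination.

## 1. Introduction

Fix a level $\alpha\in(0,1)$ and consider a random variable $X$ on the real line whose cumulative distribution function (cdf.) is $F$. With $F^{-1}(u)=\min\{x:F(x)\ge u\}$, our target is the quantile $q=F^{-1}(\alpha)$. In place of independent copies $X_1,\dots,X_n$ of $X$, we observe $\bar X_{1,n},\dots,\bar X_{n,n}$, about which we know only that
$$\hat\eta_n:=\Big(\frac1n\sum_{i=1}^n|X_i-\bar X_{i,n}|^p\Big)^{1/p}\le\eta_n\quad a.s.\tag{1.1}$$
for a fixed $p\in[1,\infty)$. The errors may be biased and may depend on the whole sample. Write $F_n$ and $\bar F_n$ for the empirical cdfs. of the two samples. The plug-in estimate is $\hat q_{\bar X,n,\alpha}=\bar F_n^{-1}(\alpha)$.

Motivated by fatigue tests, Hansmann and Kohler (2017) studied this problem for $p=1$. They assumed that $F$ is continuous at $q$ and that
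$$|F(x)-F(q)|\ge c\,|x-q|^\gamma\quad\text{for }|x-q|\le\zeta.\tag{1.2}$$
Their Theorem 4 states that, if $\hat\eta_n\to0$ a.s.,
$$|\hat q_{\bar X,n,\alpha}-q|=O_{\mathbf P}\big(n^{-1/(2\gamma)}+\hat\eta_n^{1/(2\gamma)}+\hat\eta_n^{1/2}\big),\tag{1.3}$$
and their Theorem 5 shows that this rate is optimal for $\gamma=1$.

Errors of the form (1.1) have since been studied under the name of Wasserstein contamination (cf., Zhu, Jiao, and Steinhardt (2022), Liu and Loh (2023)). Chao and Dobriban (2023) found the minimax rate for density estimation. They also found exact minimax risks for location estimation and linear prediction, where the classical estimates remain optimal. The largest quantile in a Wasserstein ball around a *known* distribution is described by an integral equation (cf., Liu, Mao, Wang, and Wei (2022)), of which (2.7) below is an instance. We know of no exact minimax result for quantile estimation under (1.1).

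For error-free data with a positive density, the sample quantile is asymptotically efficient (cf., Pfanzagl (1976)), and averaging order statistics improves it only to second order (cf., Reiss (1980)). We show that under (1.1) the improvement is of first order. We use the criterion of Huber (1968), which bounds the probabilities of overshooting and of undershooting by $\delta$. Put $s_n=\Phi^{-1}(1-\delta)\sqrt{\alpha(1-\alpha)/n}$. For $p=\gamma=1$ and any $\eta_n\to0$, the minimax error and the worst-case error of the plug-in estimate are asymptotically equal to
$$\frac{s_n+\sqrt{s_n^2+2c\eta_n}}{2c}\qquad\text{and}\qquad\frac{s_n+\sqrt{2c\eta_n}}{c},\tag{1.4}$$
respectively. Theorems 2 and 3 give both quantities for all $p$ and $\gamma$. As a by-product, the last two terms of (1.3) can be replaced by $\hat\eta_n^{1/(1+\gamma)}$, which is of smaller order whenever $\gamma\ne1$.

The basic result is Theorem 1. It characterizes the error bounds that a single estimate can meet simultaneously in any family of growth conditions, error sizes and confidence levels. From it we derive when the exact constant survives ignorance of $c$, $\gamma$ or $\delta$ (Theorem 4), and the exact price of not knowing $\eta_n$ when the measurement errors dominate (Theorem 5).

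Several ideas come from earlier work. Two-point moduli of continuity determine minimax risks of linear functionals up to constant factors (cf., Donoho and Liu (1991), Juditsky and Nemirovski (2009)). Between-class moduli play the same role for adaptation (cf., Cai and Low (2005)). Intersecting confidence bounds is the principle of Lepski (1990), which Luo and Gao (2024) apply to empirical quantiles under Huber contamination. Obtaining exact lower bounds from the Neyman–Pearson lemma follows Huber (1968). Our contribution is an explicit modulus in which sampling noise acts as a shift of the quantile level, together with upper and lower bounds that lose no constant factor.

We write $x_+=\max\{x,0\}$, $I_A$ for the indicator of $A$, and $\Phi$ for the standard normal cdf. The relation $x_n\sim y_n$ means $x_n/y_n\to1$. We set $\rho=\min\{\alpha,1-\alpha\}/2$ and denote the norm of $L_p(-\rho,\rho)$ by $\|\cdot\|$.

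Section 2 states the results and Section 3 works out the case $p=\gamma=1$. All proofs are given in the supplementary materials that follow.

## 2. Main results

A *model* is a triple $\lambda=(\mathcal C_\lambda,\eta_\lambda,\delta_\lambda)$ consisting of a class of cdfs., a bound $\eta_\lambda\ge0$ and a probability $\delta_\lambda\in(0,1/2)$. An estimate $\hat q$ is a measurable function of the $n$ observations. It has *accuracy $R$ in $\lambda$* if
$$\max\big\{\mathbf P(\hat q>q+R),\ \mathbf P(\hat q<q-R)\big\}\le\delta_\lambda\tag{2.1}$$
whenever $F\in\mathcal C_\lambda$ and $\hat\eta_n\le\eta_\lambda$ a.s. We put
$$s_\lambda=\Phi^{-1}(1-\delta_\lambda)\sqrt{\alpha(1-\alpha)/n}.$$

### 2.1. Attainable accuracies

A *modulus* is a nondecreasing, right-continuous function $\omega:\mathbb R\to[0,\infty]$ that vanishes exactly on $(-\infty,0]$ and is infinite on $[\rho,\infty)$. Let $\mathcal D(\omega)$ be the class of cdfs. with
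$$|F^{-1}(u)-F^{-1}(\alpha)|\le\omega(|u-\alpha|)\quad\text{for all }u\in(0,1).$$
In this subsection $\mathcal C_\lambda=\mathcal D(\omega_\lambda)$. For two models and $\theta>0$, define
$$\Delta_\theta(\lambda,\mu)=\sup\Big\{d\ge0:\int_{\mathbb R}\big(d-\omega_\lambda(\theta s_\lambda+t)-\omega_\mu(\theta s_\mu-t)\big)_+^p\,dt\le\theta(\eta_\lambda+\eta_\mu)^p\Big\}.\tag{2.2}$$
This quantity is symmetric in $\lambda$ and $\mu$. The parameter $\theta$ will be arbitrarily close to one.

Our estimate is built from one-sided confidence bounds. Given $\epsilon\in(0,1)$, let $\beta=\sqrt{1+\epsilon}$, $e_\lambda(t)=\omega_\lambda(\beta^2s_\lambda+\beta t)$ and $g(t)=\bar F_n^{-1}(\alpha+t)$. Set
$$a_\lambda=\min\{x:\|(g-e_\lambda-x)_+\|\le\eta_\lambda\},\qquad b_\lambda=\max\{x:\|(x-e_\lambda(-\,\cdot)-g)_+\|\le\eta_\lambda\}.\tag{2.3}$$
For a nonempty family $\Lambda$ of models and numbers $R_\lambda\in[0,\infty)$, set
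$$\hat q_\Lambda=\frac12\Big(\inf_{\lambda\in\Lambda}(a_\lambda+R_\lambda)+\sup_{\lambda\in\Lambda}(b_\lambda-R_\lambda)\Big).\tag{2.4}$$

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $\delta^*\in(0,1/2)$. There is an $s^*>0$, depending only on $\alpha,\epsilon,\delta^*$, such that the following holds for every $n$ and every family $\Lambda$ whose members satisfy $\delta_\lambda\le\delta^*$ and $s_\lambda\le s^*$.*

*(a) If $R_\lambda+R_\mu\ge\Delta_{1+\epsilon}(\lambda,\mu)$ for all $\lambda,\mu\in\Lambda$, then $\hat q_\Lambda$ has accuracy $R_\lambda$ in every $\lambda\in\Lambda$.*

*(b) If some estimate has accuracy $R_\lambda$ in every $\lambda\in\Lambda$, then $R_\lambda+R_\mu\ge\Delta_{1-\epsilon}(\lambda,\mu)$ for all $\lambda,\mu\in\Lambda$. This remains true if (2.1) is required only for continuous $F$.*

**Remark 1.** The family may be uncountable, and its classes need not be nested. The threshold $s^*$ does not depend on the moduli or on the error bounds.

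### 2.2. Rate of convergence and exact constant

For $c,\gamma,\zeta>0$, let $\mathcal F(c,\gamma,\zeta)$ be the class of cdfs. that are continuous at $q$ and satisfy (1.2). We always assume $c\zeta^\gamma\le\rho$, which can be arranged by decreasing $\zeta$. Consider the models $\lambda_n=(\mathcal F(c,\gamma,\zeta),\eta_n,\delta_n)$, where
$$\eta_n\to0,\qquad\delta_n\le\delta^*<1/2,\qquad n^{-1}\log(1/\delta_n)\to0.\tag{2.5}$$
Then $s_n:=s_{\lambda_n}\to0$. With $\omega(t)=(t_+/c)^{1/\gamma}$, let $r_n$ and $\tilde r_n$ be the largest solutions of
$$\int_{\mathbb R}\big(2r_n-\omega(s_n+t)-\omega(s_n-t)\big)_+^p\,dt=(2\eta_n)^p,\tag{2.6}$$
$$\int_0^\infty\big(\tilde r_n-\omega(s_n+t)\big)_+^p\,dt=\eta_n^p.\tag{2.7}$$

**Theorem 2.** *Assume (2.5). The infimum of the accuracies of all estimates in $\lambda_n$ is $(1+o(1))\,r_n$. If $\delta_n\to0$, the same holds when (2.1) is replaced by $\mathbf P(|\hat q-q|>R)\le\delta_n$.*

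We call a sequence of estimates *asymptotically minimax* if it has accuracy $(1+o(1))r_n$ in $\lambda_n$. The proof shows that the midpoint of the two bounds in (2.3) has this property when $\epsilon$ tends to zero slowly.

To separate the two sources of error, let
$$A_n=\Big(\frac{s_n}{c}\Big)^{1/\gamma},\qquad B_n=\Big(\frac{\eta_n^p}{cK}\Big)^{1/(p+\gamma)},\qquad K=\int_0^1(1-t^{1/\gamma})^p\,dt\in[2^{-p-\gamma},1].$$

**Theorem 3.** *Assume (2.5). The best accuracy of the plug-in estimate in $\lambda_n$ is $(1+o(1))\,\tilde r_n$. Moreover,*
$$r_n\le\tilde r_n\le2r_n,\qquad\max\{A_n,B_n\}\le\tilde r_n\le2^{1/\gamma}(A_n+B_n),\tag{2.8}$$
*and*
$$\begin{aligned}\tilde r_n&\sim A_n,& r_n&\sim\min\{1,2^{1/\gamma-1}\}A_n&&\text{if }B_n=o(A_n),\\ \tilde r_n&\sim B_n,& r_n&\sim2^{-(1+\gamma)/(p+\gamma)}B_n&&\text{if }A_n=o(B_n).\end{aligned}\tag{2.9}$$
*The plug-in estimate is asymptotically minimax if and only if $\gamma\le1$ and $B_n=o(A_n)$.*

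The proof also covers a random error size, as in (1.3).

**Corollary 1.** *If $F\in\mathcal F(c,\gamma,\zeta)$ and $\hat\eta_n\to0$ in probability, then*
$$|\hat q_{\bar X,n,\alpha}-q|=O_{\mathbf P}\big(n^{-1/(2\gamma)}+\hat\eta_n^{p/(p+\gamma)}\big).$$

**Remark 2.** For fixed $\delta$ and the criterion $\mathbf P(|\hat q-q|>R)\le\delta$, Theorem 2 places the minimax error asymptotically between the values of $r_n$ at $\delta$ and at $\delta/2$. We do not determine its constant in general. The two values are equivalent if $A_n=o(B_n)$.

### 2.3. Adaptation

The estimate behind Theorem 2 uses $c,\gamma,\zeta,\delta_n$ and $\eta_n$. We now ask which of these are needed.

**Theorem 4.**

*(a) Assume (2.5). There is a sequence of estimates, not depending on $(c,\gamma,\zeta)$, that has accuracy $O(r_n)$ for every class $\mathcal F(c,\gamma,\zeta)$. It is asymptotically minimax for every class with $\gamma\le1$, and for every class with $A_n=o(B_n)$ or $B_n=o(A_n)$.*

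*(b) Let $p=1$ and $\gamma>1$, and let $\delta_n$ be as in (2.5). There are $c_0,c_1,\eta>0$ such that, for $\eta_n=\eta s_n^{1+1/\gamma}$, no sequence of estimates is asymptotically minimax for both $\mathcal F(c_0,\gamma,\zeta)$ and $\mathcal F(c_1,\gamma,\zeta)$.*

*(c) Let $(c,\gamma,\zeta)$ and $\eta_n\to0$ be given. If $\gamma\le1$, one sequence of estimates is asymptotically minimax at every fixed level $\delta\in(0,1/2)$. If $\gamma>1$ and $\eta_n=0$, no sequence is asymptotically minimax at two different fixed levels.*

Knowledge of $\eta_n$ cannot be dropped. When the measurement errors dominate, an estimate that behaves well on error-free data cannot improve on the plug-in estimate.

**Theorem 5.** *Assume (2.5) and $A_n=o(B_n)$. Suppose that a sequence of estimates has accuracy $o(B_n)$ in $(\mathcal F(c',\gamma,\zeta),0,\delta_n)$ for every $c'\in(0,c]$. If it has accuracy $R_n$ in $\lambda_n$, then $\liminf_nR_n/\tilde r_n\ge1$.*

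**Remark 3.** By Theorem 3, the plug-in estimate satisfies this hypothesis and attains the bound. In this sense, not knowing $\eta_n$ costs exactly the factor $2^{(1+\gamma)/(p+\gamma)}$, which equals two for $p=1$.

## 3. Application to the case $p=\gamma=1$

This is the case in which the rate (1.3) was known to be optimal. Here $\omega(s_n+t)+\omega(s_n-t)=(s_n+\max\{s_n,|t|\})/c$, and solving (2.6) and (2.7) gives the two expressions in (1.4). The minimax value is attained by a local trimmed mean.

**Corollary 2.** *Let $p=\gamma=1$, assume (2.5), and put $h_n=\sqrt{s_n^2+2c\eta_n}$. Then*
$$\hat q_n=\frac1{2h_n}\int_{\alpha-h_n}^{\alpha+h_n}\bar F_n^{-1}(u)\,du$$
*is asymptotically minimax.*

Table 1 evaluates (1.4). For small errors, the minimax error increases linearly in $\eta_n$, whereas that of the plug-in estimate increases like $\sqrt{\eta_n}$.

Table 1: Asymptotic worst-case errors for $p=\gamma=1$, in units of $s_n/c$.

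| $\sqrt{2c\eta_n}/s_n$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| trimmed mean | 1 | 1.06 | 1.21 | 1.62 | 2.56 |
| plug-in estimate | 1 | 1.50 | 2.00 | 3.00 | 5.00 |

## Supplementary Materials

### S1. Auxiliary results

Write $\sigma^2=\alpha(1-\alpha)$, $z=\Phi^{-1}(1-\delta)$ and $s=\sigma z/\sqrt n$. In Sections S1 and S2, "for small $s$" and $o(\cdot)$ refer to $s\to0$, uniformly in $n$ and $\delta\le\delta^*$. Since $z$ is bounded away from zero, $s\to0$ forces $n\to\infty$, and $\log(1/\delta)=O(z^2)$. As $ns=\sigma^2z^2/s$, it follows that
$$e^{-Cns}=o(\delta)\quad\text{for every fixed }C>0.\tag{S.1}$$

**Lemma 1.** *(a) Let $N$ be binomial with parameters $n$ and $\pi$, where $|\pi-\alpha|\le s$. Let $Z=\pm(N/n-\pi)/s$, with either sign. For each positive $a\neq1$ there is a $\nu>0$ such that, for small $s$,*
$$\mathbf P(Z\ge a)\le(1-\nu)\delta\ \text{ if }a>1,\qquad\mathbf P(Z>a)\ge(1+\nu)\delta\ \text{ if }a<1.$$

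*(b) Let $\tau\in(0,1)$, $\ell>0$ and $y\ge0$. If $Y_1,\dots,Y_n$ are i.i.d. with $0\le Y_i\le y/\ell$ and $\mathbf EY_i\le\tau^2y$, then $\mathbf P(n^{-1}\sum_iY_i>y)\le e^{-Cn\ell}$, where $C=\tau^2-1-\log\tau^2>0$.*

*Proof.* (a) By a subsequence argument, it suffices to consider sequences with $s\to0$ and $z\to z_0\in(0,\infty]$. If $z_0<\infty$, the central limit theorem shows that either probability, divided by $\delta$, tends to $\Phi(-az_0)/\Phi(-z_0)$. This limit is below one for $a>1$ and above one for $a<1$.

Now let $z_0=\infty$. Since $z^2/(ns)=s/\sigma^2\to0$, a Taylor expansion gives $z^{-2}\log\mathbf Ee^{z^2tZ}\to t^2/2$ for every real $t$. By the Gärtner–Ellis theorem (Theorem 2.3.6 in Dembo and Zeitouni (1998)), $Z$ satisfies a large deviation principle with speed $z^2$ and rate function $x^2/2$. Both probabilities are therefore $\exp(-(a^2/2+o(1))z^2)$, whereas $\delta=\exp(-(1/2+o(1))z^2)$.

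(b) The case $y=0$ is trivial. Otherwise convexity gives $\mathbf E\exp(x\ell Y_i/y)\le\exp(\tau^2\ell(e^x-1))$ for $x>0$. Apply Markov's inequality with $x=-\log\tau^2$. □

**Lemma 2.** *Fix $\beta>1$. For small $s$, every modulus $\omega$ and every $F\in\mathcal D(\omega)$, each of the events*
$$E^+=\{F_n^{-1}(\alpha+t)\le q+e(t)\text{ for all }|t|<\rho\},$$
$$E^-=\{F_n^{-1}(\alpha+t)\ge q-e(-t)\text{ for all }|t|<\rho\},$$
*where $e(t)=\omega(\beta^2s+\beta t)$, has probability at least $1-\delta$.*

*Proof.* We may take $X_i=F^{-1}(U_i)$, where the $U_i$ are independent uniform variables with empirical cdf. $\Gamma_n$. Then $F_n^{-1}=F^{-1}\circ\Gamma_n^{-1}$. Put $h=(\beta-1)s/2$ and consider the conditions
$$\Gamma_n(\alpha)>\alpha-s-h,\qquad\Gamma_n(\alpha+jh)-\Gamma_n(\alpha)\ge jh/\beta\quad(j\in\mathbb N,\ jh\le\rho).$$
By Lemma 1(a) and Chernoff's bound for the lower binomial tail, the probability that one of them fails is at most
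$$(1-\nu)\delta+\sum_{j\ge1}\exp\big(-(1-1/\beta)^2njh/2\big).$$
By (S.1), this is at most $\delta$ for small $s$.

Suppose that the conditions hold. Since $s+h=\beta s-h$, rounding $v$ down to a multiple of $h$ gives
$$\Gamma_n(\alpha+v)>\alpha-\beta s+v/\beta\quad(0\le v\le\rho).$$
Given $t$, take $v=(\beta^2s+\beta t)_+$. If $v\ge\rho$, then $e(t)=\infty$. Otherwise $\Gamma_n(\alpha+v)>\alpha+t$, so that
$$F_n^{-1}(\alpha+t)\le F^{-1}(\alpha+v)\le q+e(t).$$
Thus $E^+$ occurs.

The same argument for $1-U_i$ shows that, with probability at least $1-\delta$, we have $\Gamma_n((\alpha-v)-)<\alpha+\beta s-v/\beta$ for $0\le v\le\rho$. Taking $v=(\beta^2s-\beta t)_+$ gives $\Gamma_n^{-1}(\alpha+t)\ge\alpha-v$ whenever $v<\rho$, and hence $E^-$. □

We also use the standard fact that sorting two vectors does not increase their $\ell_p$ distance:
$$\int_0^1|\bar F_n^{-1}(u)-F_n^{-1}(u)|^p\,du\le\hat\eta_n^p.\tag{S.2}$$

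### S2. Proof of Theorem 1

**Part (a).** Take $s^*<\rho/\beta$ so small that Lemma 2 applies. The function $g$ is bounded, and $e_\lambda$ vanishes on a subinterval of $(-\rho,\rho)$. Hence the norms in (2.3) are continuous and monotone in $x$, with range $[0,\infty)$. So $a_\lambda$ and $b_\lambda$ are well defined.

For $d=b_\mu-a_\lambda$ and $|t|<\rho$,
$$(d-e_\lambda(t)-e_\mu(-t))_+\le(g(t)-e_\lambda(t)-a_\lambda)_++(b_\mu-e_\mu(-t)-g(t))_+.$$
The left side vanishes for $|t|\ge\rho$. Minkowski's inequality and the substitution $t\mapsto t/\beta$ give
$$\int_{\mathbb R}\big(d-\omega_\lambda(\beta^2s_\lambda+t)-\omega_\mu(\beta^2s_\mu-t)\big)_+^p\,dt\le\beta(\eta_\lambda+\eta_\mu)^p.$$
As $\beta\le\beta^2=1+\epsilon$, we obtain $b_\mu-a_\lambda\le\Delta_{1+\epsilon}(\lambda,\mu)\le R_\lambda+R_\mu$ for every data set. Therefore the supremum in (2.4) does not exceed the infimum, both are finite, and
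$$b_\lambda-R_\lambda\le\hat q_\Lambda\le a_\lambda+R_\lambda\quad\text{for all }\lambda\in\Lambda.\tag{S.3}$$
The estimate is translation equivariant and nondecreasing in each observation. It is thus Lipschitz continuous, and in particular measurable.

Now let the data follow the model $\lambda$. On $E^+$, (S.2) yields $\|(g-e_\lambda-q)_+\|\le\eta_\lambda$, so $a_\lambda\le q$. Likewise $b_\lambda\ge q$ on $E^-$. Lemma 2 and (S.3) now give (2.1).

**Part (b).** Label the two models $0$ and $1$; they may coincide. Put $\tau=(1-\epsilon)^{1/4}$ and $\eta=\eta_0+\eta_1$. Suppose that the assertion fails. Choose $d<\Delta_{\tau^4}(0,1)$ and $\xi\in(0,1)$ with $R_0+R_1<(1-\xi)d$. With
$$D_\theta(t)=\big(d-\omega_0(\theta s_0+t)-\omega_1(\theta s_1-t)\big)_+,$$
we then have $\int D_{\tau^4}^p\le\tau^4\eta^p$.

*Step 1: a testing problem.* Let $H_0,H_1$ be the continuous cdfs. on $[0,1]$ that are linear on $[0,\alpha]$ and on $[\alpha,1]$, with
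$$H_0(\alpha)=\alpha+\tau s_0,\qquad H_1(\alpha)=\alpha-\tau s_1.$$
Under $\mathbf P_j$, let $V_1,\dots,V_n$ be i.i.d. with cdf. $H_j$. The likelihood ratio $d\mathbf P_1/d\mathbf P_0$ is strictly decreasing in $N=\#\{i:V_i\le\alpha\}$. So deciding for $\mathbf P_1$ when $N<n\alpha$ is a Neyman–Pearson test. By Lemma 1(a) with $a=\tau$, its error probability under $\mathbf P_j$ is at least $(1+\nu)\delta_j$. Consequently,
$$\text{no test has error probability below }(1+\nu)\delta_j\text{ under }\mathbf P_j\text{ for both }j=0,1.\tag{S.4}$$

For small $s^*$, all slopes of $H_0$ and $H_1$ lie in $[\tau,1/\tau]$. The points $v_j=H_j^{-1}(\alpha)$ therefore satisfy $v_0\le\alpha-\tau^2s_0$ and $v_1\ge\alpha+\tau^2s_1$, and
$$(H_0(v)-\alpha)_+\ge(\tau^3s_0+\tau(v-\alpha))_+,\qquad(\alpha-H_1(v))_+\ge(\tau^3s_1-\tau(v-\alpha))_+.\tag{S.5}$$

*Step 2: two distributions.* On $[0,1]$ define
$$G_0(v)=\min\{d,\ \omega_0(H_0(v)-\alpha)\},\qquad G_1(v)=\max\{G_0(v),\ d-\omega_1(\alpha-H_1(v))\},$$
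$$w(v)=\int_0^v\min\{1,\ \omega_0(|H_0(u)-\alpha|),\ \omega_1(|H_1(u)-\alpha|)\}\,du.$$
The functions $G_j$ are nondecreasing with values in $[0,d]$, and $G_0(v_0)=0$, $G_1(v_1)=d$. The function $w$ is strictly increasing. Both $|G_j(v)-G_j(v_j)|$ and $|w(v)-w(v_j)|$ are at most $\omega_j(|H_j(v)-\alpha|)$. Hence the strictly increasing function $T_j=(1-\xi)G_j+\xi w$ obeys the same bound.

Under $\mathbf P_j$, put $X_i=T_j(V_i)$. The cdf. of $X_i$ is continuous, and its quantile function is the left-continuous version of $T_j\circ H_j^{-1}$. By right-continuity of $\omega_j$, this cdf. lies in $\mathcal D(\omega_j)$ and has the $\alpha$-quantile $q_j=T_j(v_j)$. In particular,
$$q_1-q_0\ge(1-\xi)d>R_0+R_1.\tag{S.6}$$

*Step 3: the measurement errors.* By (S.5),
$$D(v):=G_1(v)-G_0(v)=\big(d-\omega_0(H_0(v)-\alpha)-\omega_1(\alpha-H_1(v))\big)_+\le D_{\tau^3}(\tau(v-\alpha)).$$
The densities of $H_0,H_1$ are at most $1/\tau$, and $D_{\tau^3}\le D_{\tau^4}$. Thus
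$$\mathbf E_jD(V_1)^p\le\tau^{-2}\int D_{\tau^4}^p\le\tau^2\eta^p.$$
Moreover, $D_{\tau^3}(t)\le D_{\tau^4}(t')$ whenever $-(\tau^3-\tau^4)s_1\le t'-t\le(\tau^3-\tau^4)s_0$. Integrating over these $t'$ shows that $D^p\le\eta^p/\ell$ everywhere, where $\ell=(\tau^3-\tau^4)(s_0+s_1)$. By Lemma 1(b) and (S.1), the event
$$E=\Big\{\frac1n\sum_{i=1}^nD(V_i)^p\le\eta^p\Big\}$$
satisfies $\mathbf P_j(E^c)<\nu\delta_j$ for $j=0,1$ if $s^*$ is small.

Let $Y_i=(\eta_1T_0(V_i)+\eta_0T_1(V_i))/\eta$. If $\eta=0$, then $T_0=T_1$, and we let $Y_i=T_0(V_i)$. Set $\bar X_{i,n}=Y_i$ on $E$ and $\bar X_{i,n}=X_i$ on $E^c$. Since $T_1-T_0=(1-\xi)D$, these data satisfy $\hat\eta_n\le\eta_j$ under $\mathbf P_j$.

Finally, consider the test that decides for $\mathbf P_1$ when $\hat q(Y_1,\dots,Y_n)>q_0+R_0$. By (2.1) and (S.6), its error probability under $\mathbf P_j$ is at most $\delta_j+\mathbf P_j(E^c)<(1+\nu)\delta_j$. This contradicts (S.4). □

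### S3. Auxiliary results for the classes $\mathcal F(c,\gamma,\zeta)$

For $j=0,1$, let $\omega_j(t)=(t_+/c_j)^{1/\gamma_j}$. For $s,\eta\ge0$, put
$$J(d)=\int_{\mathbb R}\big(d-\omega_0(s+t)-\omega_1(s-t)\big)_+^p\,dt,$$
and let $\Delta$ be the largest solution of $J(d)=(2\eta)^p$. Let $r_j,\tilde r_j,A_j,B_j$ be the quantities of Section 2.2 for the parameters $(c_j,\gamma_j,s,\eta)$. When the two parameter pairs coincide, we drop the index; then $\Delta=2r$.

**Lemma 3.**

*(a) The quantities $\Delta,r_j,\tilde r_j$ are continuous in all parameters $c_j,\gamma_j>0$ and $s,\eta\ge0$. For $x,h>0$, replacing $(c_j,s,\eta)$ by $(c_jx^{\gamma_j}/h,\ s/h,\ \eta/(xh^{1/p}))$ divides $\Delta,r_j,\tilde r_j,A_j,B_j$ by $x$.*

*(b) The inequalities (2.8) hold, with $r<\tilde r$ if $\eta>0$. Also, $\Delta\le2^{3+2/\gamma_j}r_j$ for $j=0,1$.*

*(c) The first line of (2.9) holds with equality if $\eta=0$, and the second if $s=0$.*

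*(d) Let the modulus $\omega_j^*$ equal $\omega_j$ on $(-\infty,c_j\zeta_j^{\gamma_j})$ and $\infty$ elsewhere. Then $\mathcal F(c_j,\gamma_j,\zeta_j)\subset\mathcal D(\omega_j^*)$, and the two classes have the same continuous members. For two models with these moduli, let $2s=s_0+s_1$, $2\eta=\eta_0+\eta_1$ and $\kappa=1/\min_j\gamma_j$. Then $\Delta_\theta(0,1)$ lies between $\Delta$ and $\theta^\kappa\Delta$, provided that both numbers are below $\min_j\zeta_j$.*

*Proof.* (a) The function $J$ is jointly continuous in $d$ and the parameters. It vanishes up to $\min_{|t|\le s}(\omega_0(s+t)+\omega_1(s-t))$, which is continuous in the parameters, and it increases strictly to infinity afterwards. This gives continuity of $\Delta$, also at $\eta=0$. The same argument applies to (2.7). The scaling rule follows by the substitution $t\mapsto ht$.

(b) For $t\ge0$ we have $0\le\omega(s-t)\le\omega(s+t)$. By symmetry in $t$,
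$$J(\tilde r)\le2\eta^p\le(2\eta)^p,\qquad J(2x)\ge2^{p+1}\int_0^\infty(x-\omega(s+t))_+^p\,dt.$$
These bounds give $r\le\tilde r\le2r$, with $r<\tilde r$ if $\eta>0$. The remaining bounds in (2.8) follow from
$$\int_0^\infty(x-\omega(t))_+^p\,dt=cKx^{p+\gamma}\tag{S.7}$$
and $\max\{A,\omega(t)\}\le\omega(s+t)\le2^{1/\gamma}(A+\omega(t))$.

Restricting the integral $J$ to $t\ge s$ shows that $\Delta$ is at most the value of $\tilde r_0$ at $(2s,2\eta)$. Hence
$$\Delta\le2^{1/\gamma_0}(2^{1/\gamma_0}A_0+2B_0)\le2^{3+2/\gamma_0}r_0.$$
The case $j=1$ is symmetric.

(c) For $\eta=0$ we have $\tilde r=A$ and $2r=\min_t(\omega(s+t)+\omega(s-t))=\min\{2,2^{1/\gamma}\}A$. For $s=0$, use (S.7).

(d) If $F$ is continuous at $q$, then $F(q)=\alpha$. Drop the index $j$, and let $t>0$ and $\omega(t)<x\le\zeta$. Condition (1.2) gives
$$F(q+x)\ge\alpha+t,\qquad F(q-x)<\alpha-t.$$
Letting $x\downarrow\omega(t)$ shows that $F\in\mathcal D(\omega^*)$. Conversely, every $F\in\mathcal D(\omega^*)$ satisfies these two inequalities. For continuous $F$, letting $t\uparrow cx^\gamma$ gives (1.2).

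Replacing $\omega_j^*$ by $\omega_j$ does not change the integrand in (2.2) when $d\le\min_j\zeta_j$. After the substitution $t\mapsto\theta t$, the condition in (2.2) reads
$$\int_{\mathbb R}\big(d-\theta^{1/\gamma_0}\omega_0(s_0+t)-\theta^{1/\gamma_1}\omega_1(s_1-t)\big)_+^p\,dt\le(2\eta)^p.$$
For $\theta\ge1$, the integral lies between $J(\theta^{-\kappa}d)$ and $J(d)$. For $\theta\le1$, it lies between $J(d)$ and $J(\theta^{-\kappa}d)$. The claim follows. □

By (d), both parts of Theorem 1 apply to the classes $\mathcal F(c,\gamma,\zeta)$. The next lemma verifies its two-point condition for unknown $c$.

**Lemma 4.** *Let $\gamma_0=\gamma_1=\gamma$. If $\gamma\le1$, or $s=0$, or $\eta=0$, then $\Delta\le r_0+r_1$.*

*Proof.* Write $J_p$ for $J$, and $r(c)$ for $r$ as a function of $c$. The number $J_1(d)$ is the area of the set $\{(t,x):\omega_0(s+t)<x<d-\omega_1(s-t)\}$. Integrating first over $t$ gives
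$$J_1(d)=\int_0^d\big(c_0x^\gamma+c_1(d-x)^\gamma-2s\big)_+\,dx.\tag{S.8}$$
This is convex and symmetric in $(c_0,c_1)$. The same holds for $p>1$, because
$$J_p(d)=p(p-1)\int_0^dy^{p-2}J_1(d-y)\,dy.$$
Replacing $c_0$ and $c_1$ by $\bar c=(c_0+c_1)/2$ therefore does not increase $J_p$, and so $\Delta\le2r(\bar c)$.

It remains to show that $2r(\bar c)\le r_0+r_1$. If $s=0$ or $\eta=0$, then $r(c)$ is a multiple of a negative power of $c$ by Lemma 3(c), and hence convex.

Let now $s,\eta>0$ and $\kappa=1/\gamma\ge1$. With $W(t)=(1+t)^\kappa+(1-t)_+^\kappa$, we have for $c_0=c_1=c$
$$J_p(d)=2s\int_{\mathbb R}\big(d-(s/c)^\kappa W(e^v)\big)_+^p\,e^v\,dv.\tag{S.9}$$
Differentiation gives $tW'(t)/W(t)=\kappa u(t)/(1+u(t))$, where
$$u(t)=t\tanh((\kappa-1)\operatorname{artanh}t)\ \text{ for }0<t<1,\qquad u(t)=t\ \text{ for }t>1.$$
Since $u$ is nondecreasing, $\log W(e^v)$ is convex in $v$. The function $(x,y)\mapsto(e^x-e^y)_+$ is log-concave and nonincreasing in $y$. So the integrand in (S.9) is log-concave in $(\log d,\log c,v)$.

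Integrating a log-concave function over one variable preserves log-concavity (Prékopa (1973)). Hence the set $\{J_p>(2\eta)^p\}=\{d>2r(c)\}$ is convex in the coordinates $(\log d,\log c)$. In other words, $\log r$ is convex in $\log c$. As $r$ is nonincreasing,
$$r(\bar c)\le r(\sqrt{c_0c_1})\le\sqrt{r_0r_1}\le(r_0+r_1)/2.\qquad\square$$

### S4. Proofs of Theorems 2 and 3 and of the corollaries

**Proof of Theorem 2.** By Lemma 3(b), $r_n\to0$. Apply Theorem 1 to the single model $(\mathcal D(\omega^*),\eta_n,\delta_n)$. By Lemma 3(d), for each $\epsilon\in(0,1)$ and all large $n$, the infimum lies between $(1-\epsilon)^{1/\gamma}r_n$ and $(1+\epsilon)^{1/\gamma}r_n$. This proves the first assertion.

The two-sided infimum lies between the one-sided infima at the levels $\delta_n$ and $\delta_n/2$. If $\delta_n\to0$, the corresponding values of $s$ have a ratio $\theta_n\to1$, with $\theta_n\geq 1$. The scaling rule with $h=\theta_n$ and $x=\theta_n^{1/\gamma}$, together with monotonicity in $\eta$, shows that the corresponding values of $r$ differ by a factor of at most $\theta_n^{1/\gamma}$. □

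**Proof of Theorem 3 and Corollary 1.** Fix $\beta>1$, apply Lemma 2 to $\omega^*$, and let $x=\hat q_{\bar X,n,\alpha}-q$. On $E^+$,
$$x-e(t)\le\bar F_n^{-1}(\alpha+t)-F_n^{-1}(\alpha+t)\quad(0\le t<\rho).$$
By (S.2), $\int_0^\infty(x-e(t))_+^p\,dt\le\hat\eta_n^p$. After replacing $x$ by $\min\{x,\zeta\}$, we may replace $\omega^*$ by $\omega$ in $e$. Since $\omega(\beta^2s_n+\beta t)\le\beta^{2/\gamma}\omega(s_n+t)$ for $t\ge0$, we get
$$\min\{x,\zeta\}\le\beta^{2/\gamma}\,\tilde r(s_n,\hat\eta_n).\tag{S.10}$$
Here $\tilde r(s_n,\hat\eta_n)$ solves (2.7) with $\hat\eta_n$ in place of $\eta_n$. The same bound holds for $-x$ on $E^-$. Thus the plug-in estimate has accuracy $\beta^{2/\gamma}\tilde r_n$ for large $n$. Inequality (S.10) requires no deterministic bound on $\hat\eta_n$. With (2.8) and an arbitrarily small fixed $\delta$, it also proves Corollary 1.

For the converse, fix $\tau\in(0,1)$ and let $X_i=\operatorname{sign}(U_i-\alpha)\,\omega(|U_i-\alpha|)$ with independent uniform $U_i$. Then $F\in\mathcal F(c,\gamma,\zeta)$ and $q=0$. Put
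$$y=\tau^{2/\gamma}\tilde r_n,\qquad D(u)=(y-\omega(u-\alpha))_+\,I_{\{u>\alpha+\tau s_n\}}.$$
By (2.7), $\int_{\tau^2s_n}^\infty(y-\omega(t))_+^p\,dt\le\tau^2\eta_n^p$. This implies
$$\mathbf ED(U_1)^p\le\tau^2\eta_n^p,\qquad D^p\le\frac{\eta_n^p}{(\tau-\tau^2)s_n}.$$
Take $\bar X_{i,n}=X_i+D(U_i)$ if these data satisfy (1.1), and $\bar X_{i,n}=X_i$ otherwise. By Lemma 1(b) and (S.1), the second case has probability $o(\delta_n)$. By Lemma 1(a), the event $\{\Gamma_n(\alpha+\tau s_n)<\alpha\}$ has probability at least $(1+\nu)\delta_n$. On this event, in the first case, fewer than $n\alpha$ observations are smaller than $y$. Hence $\mathbf P(\hat q_{\bar X,n,\alpha}\ge y)>\delta_n$ for large $n$. Letting $\beta,\tau\to1$ proves the first assertion of Theorem 3.

The bounds (2.8) are in Lemma 3(b). For the rest, rescale with $x=\max\{A_n,B_n\}$ and $h=cx^\gamma$, so that $c=1$ and $\max\{A,B\}=1$. The parameters $(s,\eta)$ then lie in a compact set, and (2.9) follows from Lemma 3(a) and (c). On this set, $\tilde r/r$ is continuous and at least one. By Lemma 3(b) and (c), it equals one exactly when $\eta=0$ and $\gamma\le1$. This gives the last assertion. □

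**Proof of Corollary 2.** Fix $\beta>1$. For large $n$ we have $e(t)=\beta(\beta s_n+t)_+/c$ on $[-h_n,h_n]$. On $E^+$, (S.2) gives
$$\hat q_n-q\le\frac1{2h_n}\Big(\int_{-h_n}^{h_n}e(t)\,dt+\eta_n\Big)\le\beta^3\,\frac{(s_n+h_n)^2+2c\eta_n}{4ch_n}=\beta^3\,\frac{s_n+h_n}{2c}=\beta^3r_n.$$
Symmetrically, $q-\hat q_n\le\beta^3r_n$ on $E^-$. Apply Lemma 2 and let $\beta\downarrow1$. □

### S5. Proofs of Theorems 4 and 5

**Proof of Theorem 4(a).** Choose $\epsilon_n\to0$ so slowly that Theorem 1 applies with $\epsilon=\epsilon_n$ for all large $n$. Put
$$L_n=-\log\max\{s_n,\eta_n\},\qquad k=k_n=\min\{L_n^{1/4},\epsilon_n^{-1/2}\},\qquad\zeta_n=(\rho/k)^k.$$
Let $\Lambda_n$ consist of the models with parameters $(c,\gamma,\zeta_n,\eta_n,\delta_n)$, where $(c,\gamma)\in[1/k,k]^2$. They all satisfy $c\zeta_n^\gamma\le\rho$. By (2.8), uniformly over $\Lambda_n$,
$$\log\frac1{r_\lambda}=M_n(\gamma)+O(k^2),\qquad M_n(\gamma):=\min\Big\{\frac{\log(1/s_n)}\gamma,\ \frac{p\log(1/\eta_n)}{p+\gamma}\Big\}\ge\frac{k^4}{1+\gamma}.\tag{S.11}$$
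Write $\Delta(\lambda,\mu)$ for the number $\Delta$ of Section S3. By (S.11) and Lemma 3(b), it is $o(\zeta_n)$ uniformly over $\Lambda_n$. Since $(1+\epsilon_n)^k\to1$, Lemma 3(d) applies to all pairs.

Define
$$\chi_\lambda=\sup_{\mu\in\Lambda_n}\frac{\Delta(\lambda,\mu)}{r_\lambda+r_\mu}\le2^{3+2/\gamma},\qquad R_\lambda=(1+\epsilon_n)^k\chi_\lambda r_\lambda.$$
By symmetry of $\Delta$,
$$R_\lambda+R_\mu\ge(1+\epsilon_n)^k\Delta(\lambda,\mu)\ge\Delta_{1+\epsilon_n}(\lambda,\mu).$$
So $\hat q_{\Lambda_n}$ has accuracy $R_\lambda$ in every $\lambda\in\Lambda_n$. Any fixed class $\mathcal F(c,\gamma,\zeta)$ is eventually contained in the class of the model $\lambda\in\Lambda_n$ with the same $(c,\gamma)$. This gives accuracy $O(r_n)$. It remains to show that $\limsup_n\chi_\lambda\le1$ in the stated cases.

Suppose not. Then, along a subsequence, there are models $\mu\in\Lambda_n$ with parameters $(c_n,\gamma_n)$ such that
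$$\Delta(\lambda,\mu)\ge(1+\xi)(r_\lambda+r_\mu)\tag{S.12}$$
for some fixed $\xi>0$. By Lemma 3(b),
$$2^{-3-2/\gamma_n}\le r_\mu/r_\lambda\le2^{3+2/\gamma}.$$
With (S.11), this gives $M_n(\gamma_n)/M_n(\gamma)\to1$. The function $\gamma\mapsto(p+\gamma)M_n(\gamma)$ is nonincreasing, so $(p+\gamma)/(p+\gamma_n)$ lies between $1$ and $M_n(\gamma_n)/M_n(\gamma)$. Hence $\gamma_n\to\gamma$, and $r_\mu/r_\lambda$ is bounded away from zero and infinity.

Rescale with $x=r_\lambda$ and $h=cr_\lambda^\gamma$, so that $c=r_\lambda=1$. By (2.8) for $\lambda$, the rescaled $(s,\eta)$ stays in a compact subset of $[0,\infty)^2\setminus\{(0,0)\}$. By (2.8) for $\mu$, the rescaled $c_n$ stays in a compact subset of $(0,\infty)$. Pass to a convergent subsequence. By continuity, (S.12) holds in the limit, where the two exponents agree. In each of the stated cases, the limit has $\gamma\le1$, $s=0$ or $\eta=0$. This contradicts Lemma 4. □

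**Proof of Theorem 4(b).** It suffices to find $c_0,c_1,\eta$ with $\Delta>r_0+r_1$ at $s=1$. Indeed, scaling with $h=s_n$ and $x=s_n^{1/\gamma}$ shows that $\Delta/(r_0+r_1)$ then has the same value at $(s_n,\eta s_n^{1+1/\gamma})$ for all $n$. Theorem 1(b) and Lemma 3(d), with small $\epsilon$, then give the claim.

By (S.8), $J(d)=S(d,\bar c)+N(d,c_0,c_1)$, where
$$S(d,c)=\frac{2cd^{\gamma+1}}{\gamma+1}-2d,\qquad N(d,c_0,c_1)=\int_0^d\big(2-c_0x^\gamma-c_1(d-x)^\gamma\big)_+\,dx.$$
Put $2\eta=S(2,1)$, which is positive because $2^\gamma>\gamma+1$. For $(d,c_0,c_1)$ near $(2,1,1)$, the strictly convex function $c_0x^\gamma+c_1(d-x)^\gamma$ has its minimum near $x=1$, where its second derivative is bounded away from zero and infinity. If the minimum is $2-m$, then $N$ lies between two positive constant multiples of $m_+^{3/2}$.

Take $c_0=1-u$ and $c_1=1+u$ with $u\downarrow0$. Below, $C_1,C_2,\dots$ are positive constants. At $d=2$,
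$$c_0x^\gamma+c_1(2-x)^\gamma\ge2+C_1(x-1)^2-C_2u|x-1|,$$
so $m=O(u^2)$ and $J(2)=2\eta+O(u^3)$. Since $J$ is convex with $J(0)=0$, it follows that
$$\Delta\ge2-O(u^3).\tag{S.13}$$

Next, let $d(c)$ be the smooth solution of $S(d,c)=2\eta$ with $d(1)=2$. It has $d'(1)<0$ and satisfies
$$c\,d(c)^\gamma=(\gamma+1)(1+\eta/d(c)).$$
Hence $c\,d(c)^\gamma$ has a positive derivative at $c=1$. At the point $(d(c_0),c_0,c_0)$ we therefore have $m=2-2c_0(d(c_0)/2)^\gamma\ge C_3u$, and so $J\ge2\eta+C_4u^{3/2}$. As $J$ is Lipschitz in $d$, uniformly near $(2,1,1)$, we get
$$2r_0\le d(1-u)-2C_5u^{3/2}.$$
Also $2r_1\le d(1+u)$, because $N\ge0$. Thus $r_0+r_1\le2+O(u^2)-C_5u^{3/2}$. By (S.13), this is smaller than $\Delta$ for small $u$. □

**Proof of Theorem 4(c).** Regard $r$ as a function of $s$. For two models that differ only in their levels, $\Delta=2r((s_0+s_1)/2)$.

If $\gamma\le1$, then $\omega$ is convex, so $(d-\omega(s+t)-\omega(s-t))_+^p$ is log-concave in $(d,s,t)$. By Prékopa's theorem, the set $\{(d,s):J>(2\eta)^p\}=\{d>2r(s)\}$ is convex. Hence $r$ is convex and $\Delta\le r(s_0)+r(s_1)$. Fix an integer $k\ge5$. For large $n$, Theorem 1(a) with $\epsilon=1/k$ gives one estimate that has accuracy $(1+1/k)^{1/\gamma}r_n$ at all levels $\delta\in[1/k,1/2-1/k]$. Let $k$ tend to infinity sufficiently slowly with $n$.

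If $\gamma>1$ and $\eta=0$, then $r$ is a multiple of the strictly concave function $s^{1/\gamma}$. For two different fixed levels, $\Delta/(r(s_0)+r(s_1))$ is therefore a constant larger than one. Theorem 1(b) and Lemma 3(d) complete the proof. □

**Proof of Theorem 5.** Apply Theorem 1(b) to $\lambda_n$ and $(\mathcal F(c',\gamma,\zeta),0,\delta_n)$. For this pair $2\eta=\eta_n$, and at $s=0$ we have $J(d)=(c+c')Kd^{p+\gamma}$ by (S.7). Since $A_n=o(B_n)$, scaling and continuity give
$$\Delta\sim\Big(\frac c{c+c'}\Big)^{1/(p+\gamma)}B_n.$$
By Lemma 3(d), $R_n+o(B_n)\ge(1-\epsilon)^{1/\gamma}\Delta$ for large $n$. Divide by $\tilde r_n\sim B_n$, let $n\to\infty$, and then let $\epsilon\downarrow0$ and $c'\downarrow0$. □
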